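\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ve}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Truncation and summation of Edgeworth expansions]{Optimal truncation and summation of Edgeworth expansions for one-sample $t$-statistics under Weibull-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Edgeworth expansions for $t$-statistics can be generated to any order. We determine how many terms should be used and what accuracy they deliver. We treat one-sample ordinary and moderated statistics, with $d_0=O(n)$ prior degrees of freedom, prior variance $s_0^2$, and known population moments. The population has variance $\sigma^2$ and an absolutely continuous component, and $H(x)=-\log P(|X|\ge x)$ is regularly varying of index $0<\alpha<2$. Put $h=H(\sqrt{n\sigma^2+d_0s_0^2})$. The series diverges, the best number of terms is asymptotically $\alpha h$, and the smallest uniform error is $e^{-(1+o(1))h}$ (for moderated statistics, finitely many initial orders are left out of the comparison). On bounded intervals an explicit average of expansions of different orders does better. It achieves error $e^{-\Gamma h}$ for any $\Gamma$ if $\alpha\ge1$, and for any $\Gamma<\sec(\pi\alpha/2)$ if $\alpha<1$. In the latter case no approximation computed from the moments has a larger exponent throughout this class of populations.
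\end{abstract}

\maketitle

\section{Introduction}

Edgeworth expansions (EE) improve the normal approximation by means of higher moments. Their rigorous theory goes back to Cram\'er \cite{cramer} for the standardized mean and to Chung \cite{chung} for the studentized mean. Bhattacharya and Ghosh \cite{bg} covered smooth functions of means, and Hall \cite{hall} proved that $K+2$ moments suffice for a $K$-term expansion of the $t$-statistic from a non-singular population. Computer algebra has since made high orders accessible \cite{fd,gh}. In particular, Gerlovina and Hubbard \cite{gh} introduced adjusted Edgeworth expansions (AEE) of general order for a family of statistics that includes the moderated $t$ of Smyth \cite{smyth}. Their gamma example shows the approximation improving through four terms.

Once every order is available, one has to decide where to stop. The theorems just cited fix $K$ and let $n$ grow, so they do not compare orders at a given sample size. They also leave open how accurately the moments can describe the sampling distribution at all. Choosing a truncation point has been considered in applications \cite{sjh}, but we know of no result giving the optimal order or the attainable error for a studentized mean. Saddlepoint approximations \cite{jsz} address a different problem, since they take the whole population law as input.

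We answer both questions for one-sample ordinary and moderated statistics with $O(n)$ prior degrees of freedom. The population is non-singular, and $H(x)=-\log P(|X|\ge x)$ is regularly varying of index $\alpha\in(0,2)$. Centered gamma, Laplace and logistic laws are examples, as are centered Weibull laws of shape below two. Let $e^{-h}$ be the probability that a given observation is large enough to double the variance estimate. We prove the following.
\begin{enumerate}
\item The best truncation has about $\alpha h$ terms and uniform error $e^{-(1+o(1))h}$. For moderated statistics this comparison may exclude finitely many initial orders.
\item On bounded intervals, averaging over the order raises the exponent from $1$ to any number below $\sec(\pi\alpha/2)$ when $\alpha<1$, and to any number when $\alpha\ge1$.
\item For $\alpha<1$, no method based on moments improves on $\sec(\pi\alpha/2)$ throughout this class of populations.
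\end{enumerate}

The main step is to show that a single large observation governs both the high-order terms and the remainder. The function describing its effect already appears in the leading-term analysis of Hall and Wang \cite{hw}; here we use its complex singularities. Relating late terms to singularities is a classical principle \cite{dingle}. Our averaging weights are of the type introduced by Jakimovski \cite{jak}, and the moment-equivalent populations in (3) follow the construction of Stieltjes \cite{stieltjes}.

Section \ref{sec:aee} sets up AEE of growing order, and section \ref{sec:large} isolates the contribution of large observations. The theorems are in section \ref{sec:acc}, followed by examples and a discussion. Proofs are in the appendices.

\section{Adjusted Edgeworth Expansions of Growing Order}\label{sec:aee}

Let $X,X_1,\dots,X_n$ be i.i.d.\ with law $F$, mean zero and variance $\sigma^2$. As in \cite{gh}, let $\bar X_s=n^{-1}\sum(X_i^2-\sigma^2)$ and
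\[
 \hat\theta=n^{1/2}\bar X\big[A+B(\bar X_s-\bar X^2)\big]^{-1/2},\qquad F_n(x)=P(\hat\theta\le x).
\]
Any convention may be used when the bracket vanishes. We assume throughout:
\begin{itemize}
\item[(C1)] $F$ has a non-zero absolutely continuous component.
\item[(C2)] $H(x)=-\log P(|X|\ge x)$ is regularly varying at infinity, of index $\alpha\in(0,2)$.
\item[(C3)] $A=A_n$ and $B=B_n$ are bounded away from $0$ and $\infty$, and $A\ge B\sigma^2$.
\end{itemize}
For constant $A$ and $B$, let $\sum_k n^{-k/2}Q_k(x;A,B)$ be the classical EE of $F_n$. The $K$-term AEE is
\[
 \tilde F_{n,K}(x)=\sum_{k=0}^K n^{-k/2}Q_k(x;A_n,B_n).
\]
The results are expressed through
\[
 b=(nA/B)^{1/2},\qquad h=H(b),\qquad \mu_k=(B/A)^{k/2}E|X|^k.
\]

In the rest of this section, in section \ref{sec:large} and in the proofs, we rescale $X$ and $\hat\theta$ so that $\sigma=B=1$. We then write $\kappa$ for $A$; it stays in a compact subset of $[1,\infty)$. Put $\ve_n=n^{-1/2}$, $S=\ve_n\sum X_i$ and $U=\ve_n^2\sum X_i^2$. Unless all observations coincide, which has probability at most $e^{-cn}$,
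\begin{equation}\label{eq:event}
 \hat\theta\le x\iff S\le\tilde x\sqrt{\kappa+U-1},\qquad \tilde x=x(1+\ve^2x^2)^{-1/2},\quad \ve=\ve_n.
\end{equation}
Now regard $\ve$ as a variable. For a measure $G$ write $M_G=\int\exp(a_1\ve v+a_2\ve^2v^2)\,G(dv)$. As formal series in $\ve$,
\begin{equation}\label{eq:formal}
 \sum_k Q_k(x)\ve^k=W(\ve;\partial_y,\partial_\eta)\,\Phi\big(\tilde x\sqrt{\kappa+\eta}-y\big)\Big|_{y=\eta=0},
 \qquad W(\ve;a_1,a_2)=M_F^{1/\ve^2}e^{-a_1^2/2-a_2}.
\end{equation}
Here $\Phi$ and $\phi$ are the standard normal c.d.f.\ and p.d.f. We use \eqref{eq:formal} as the definition of $Q_k$ and verify in Appendix \ref{app:thm} that it gives the classical terms.

Each monomial $a_1^pa_2^l$ in $W$ carries at least $(p+2l)/3$ powers of $\ve$. Hence $Q_0(x)=\Phi(\sqrt\kappa x)$, and for $k\ge1$ the term $Q_k$ is $\phi(\sqrt\kappa x)$ times a polynomial of degree at most $3k$. By parity, $Q_k'(0)=0$ for odd $k$.

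\section{Large Observations and the Sampling Distribution}\label{sec:large}

Let $L\to\infty$ be an integer, and put $J=\lfloor L/4\rfloor$ and $\ell=\ell(L)=\inf\{x:H(x)\ge L\}$. By the standard properties of regular variation \cite[\S1.5]{bgt}, $\ell$ has index $1/\alpha$, $H(\ell)\sim L$, and $\nu=\sqrt L/\ell\to0$. Whenever $n$ appears we take $L\asymp h$, so that $\ell\asymp\sqrt n$, $\log n=o(L)$ and $L=o(n)$.

We fix a large constant $\Lambda$, with $\Lambda\ge4\ell\ve_n$, and then a small constant $\delta>0$. Both may depend on the bounds assumed for $L/h$ and $K/L$. All $o(\cdot)$ terms are taken with these constants fixed and are uniform in the remaining variables, including $\kappa$. The letters $c,C$ denote positive constants.

Choose bounded, compactly supported functions $e_0,e_1,e_2$ with $E[X^ie_j(X)]=1_{\{i=j\}}$ for $0\le i,j\le2$, and set
\[
 G(dv)=\Big(1_{\{|v|\le\delta\ell\}}+\sum_{i=0}^2e_i(v)\,E[X^i;|X|>\delta\ell]\Big)F(dv),\qquad \Delta=F-G.
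\]
For large $L$, $G$ is a probability law on $[-\delta\ell,\delta\ell]$, lies between $F/2$ and $2F$ there, and has mean $0$ and variance $1$. The moments of $\Delta$ of orders $0,1,2$ vanish. For $0\le j\le J$ and $v\in\mathbb R^j$, with Euclidean norm $|v|$, define
\begin{gather}
 W_j=M_G^{1/\ve^2-j}e^{-a_1^2/2-a_2}=\sum_{p,l}\beta_{pl}(\ve)a_1^pa_2^l,\notag\\
 f_{j,v}(\ve;x)=\binom{\ve^{-2}}{j}\sum_{p,l<L}\beta_{pl}(\ve)\,\partial_y^p\partial_\eta^l\,
 \Phi\Big(\tilde x\sqrt{\kappa+\ve^2|v|^2+\eta}-\ve\sum v_i-y\Big)\Big|_{y=\eta=0}.\label{eq:f}
\end{gather}
This describes a sample with $j$ observations fixed at $v$ and the others drawn from $G$. Write $[\ve^k]f$ for a Laurent coefficient at zero, and put
\[
 R_Kf=f(\ve_n)-\sum_{k\le K}\ve_n^k\,[\ve^k]f,\qquad
 \mathcal R_K(x)=\sum_{j\le J}\int R_Kf_{j,v}\,\Delta^{\otimes j}(dv).
\]

\begin{prop}\label{p:rep}
For $0\le K\le J$ we have $Q_K=\sum_{j\le J}\int[\ve^K]f_{j,v}\,\Delta^{\otimes j}(dv)$. Moreover,
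\[
 F_n(x)-\tilde F_{n,K}(x)=\mathcal R_K(x)+O(e^{-c_0L}),\qquad |x|\le\sqrt L/10,
\]
where $c_0>0$ depends only on $F$.
\end{prop}

\begin{prop}\label{p:bound}
Let $\bar v=\max(|v|/\sqrt\kappa,\ell/\Lambda)$. For $0\le K\le J$, $|x|\le\sqrt L/10$ and $i=0,1,2$,
\begin{equation}\label{eq:bound}
 \big|[\ve^K]\partial_x^if_{j,v}\big|+\ve_n^{-K}\big|R_K\partial_x^if_{j,v}\big|\le e^{(j+1)o(L)}\,\bar v^{K+2j+2}.
\end{equation}
Suppose also that $K\asymp L$. Integrating the right side against $|\Delta|^{\otimes j}$ and summing over $j\le J$ gives at most $\mu_Ke^{o(L)}$. All but $\mu_Ke^{-cL}$ of this comes from $j=1$ and
\[
 v\in\mathcal V=\{z_*/2\le|v|/\ell\le2z_*\},\qquad z_*=(K/(\alpha L))^{1/\alpha}.
\]
\end{prop}

The next proposition shows that the main contribution does not cancel.

\begin{prop}\label{p:one}
Let $K$ be even, $K\asymp L$ and $K\le L/5$. Then
\[
 (-1)^{K/2}Q_K'(0)=\mu_Ke^{o(L)},\qquad -\frac{Q_{K+2}'(0)}{Q_K'(0)}\asymp\ell^2,\qquad
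 |\mathcal R_K'(0)|=\ve_n^K\mu_Ke^{o(L)}.
\]
\end{prop}

The three propositions are proved in Appendix \ref{app:prop}.

\section{Accuracy of AEE}\label{sec:acc}

Let $\mathcal X$ be either $\mathbb R$ or a fixed interval $[-x_0,x_0]$ with $x_0>0$, and let
\[
 \mathcal E_{n,K}=\sup_{x\in\mathcal X}|F_n(x)-\tilde F_{n,K}(x)|.
\]

\begin{theorem}[Growth of the terms]\label{t:terms}
Under \textup{(C1)--(C3)}, $\sup_{\mathcal X}|Q_k|\le(B/A)^{k/2}E|X|^k\,e^{o(k)}$ as $k\to\infty$, with equality along even $k$. In particular, at every sample size the terms of the series are unbounded in supremum norm.
\end{theorem}

\begin{theorem}[Optimal truncation]\label{t:trunc}
Assume \textup{(C1)--(C3)} and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly for $K/h$ in compact subsets of $(0,\infty)$,
\[
 \mathcal E_{n,K}=\exp\{-h\,I(K/h)+o(h)\},\qquad I(\tau)=\frac\tau\alpha\Big(1-\log\frac\tau\alpha\Big).
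\]
\item[(b)] There is a $K_0$, independent of $n$, such that
\[
 \min_{K\ge K_0}\mathcal E_{n,K}=P\big(BX^2\ge nA\big)^{1+o(1)},
\]
and every minimizing order satisfies $K\sim\alpha h$. If $A/B$ does not depend on $n$, as for ordinary $t$-statistics, one may take $K_0=0$.
\end{enumerate}
\end{theorem}

The exponent $I$ peaks at $\tau=\alpha$ and returns to zero at $\tau=e\alpha$. Thus using $e$ times the optimal number of terms loses the whole exponential gain. Later terms are nevertheless useful if they are damped. Given $0<\alpha'<\min(\alpha,1)$ and $M>0$, put
\begin{equation}\label{eq:weights}
 u_i=\Big(\frac{\pi i}{h\tan(\pi\alpha'/2)}\Big)^{1/\alpha'},\qquad
 \Pi(w)=\prod_{1\le i\le Mh}\frac{w+u_i^2}{1+u_i^2}=\sum_k\pi_kw^k,\qquad
 F_n^*=\sum_k\pi_k\tilde F_{n,2k}.
\end{equation}
The $\pi_k$ are non-negative and sum to one. So $F_n^*$ is an AEE averaged over a random order, namely twice a sum of independent Bernoulli variables.

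\begin{theorem}[Summation]\label{t:sum}
Assume \textup{(C1)--(C3)}. Let $0<\Gamma<\sec(\pi\alpha/2)$ if $\alpha<1$, and let $\Gamma>0$ be arbitrary if $\alpha\ge1$. There are $\alpha'$ and $M$, depending only on $\alpha$ and $\Gamma$, such that for every $x_0>0$ and all large $n$,
\[
 \sup_{|x|\le x_0}|F_n(x)-F_n^*(x)|\le e^{-\Gamma h}.
\]
\end{theorem}

\begin{theorem}[Limit of moment methods]\label{t:limit}
Let $0<\alpha<1$ and assume \textup{(C3)}. There are two symmetric densities of variance $\sigma^2$ that have the same moments of all orders, satisfy \textup{(C2)} with asymptotically equal $H$, and whose sampling distributions obey
\[
 \sup_{|x|\le x_0}|F_n^+(x)-F_n^-(x)|\ge\exp\{-(\sec(\pi\alpha/2)+o(1))h\}\qquad\text{for every }x_0>0.
\]
\end{theorem}

An approximation computed from moments is the same for these two populations. At each $n$ it therefore errs by at least half this amount for one of them. The theorems are proved in Appendix \ref{app:thm}.

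\section{Examples of Specific $t$-Tests}

The values of $A$ and $B$ below are taken from \cite{gh}. For the moderated statistic, (C3) holds when $s_0^2>0$ is fixed and $d_0=O(n)$.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lccc}
variance estimator & $A$ & $B$ & $h$\\ \hline
biased & $\sigma^2$ & $1$ & $H(\sigma\sqrt n)$\\
unbiased & $\dfrac{n\sigma^2}{n-1}$ & $\dfrac n{n-1}$ & $H(\sigma\sqrt n)$\\
posterior & $\dfrac{d_0s_0^2+n\sigma^2}{d_0+n-1}$ & $\dfrac n{d_0+n-1}$ & $H\big(\sqrt{n\sigma^2+d_0s_0^2}\big)$\\[2mm] \hline
\end{tabular}
\end{center}
Moderation multiplies both the optimal order and the logarithm of the optimal error, asymptotically, by $(1+d_0s_0^2/(n\sigma^2))^{\alpha/2}$.

The illustration in \cite{gh} uses a centered gamma population of shape $3$, for which $\alpha=1$ and $h\sim\sqrt{3n}$. The best ordinary expansion has $(1+o(1))\sqrt{3n}$ terms and error $\exp\{-(1+o(1))\sqrt{3n}\}$. On bounded intervals, averaging attains $\exp\{-\Gamma\sqrt{3n}\}$ for any prescribed $\Gamma$. For a centered Weibull population of shape $1/2$, $h$ is of order $n^{1/4}$, and averaging multiplies the exponent by any factor below $\sqrt2$.

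\section{Discussion}

The derivation of AEE in \cite{gh} expands $(1+\gamma)^{-m/2}$, where $\gamma$ is the relative error of the variance estimate. An observation of size $b$ pushes $\gamma$ to the radius of convergence. Theorem \ref{t:trunc} shows that the probability of this event sets the accuracy of truncation. The corresponding singularities lie at the imaginary values $\pm ib$ of the observation, so the even terms alternate and can be averaged. The change at $\alpha=1$ reflects the fact that Weibull-type laws with $\alpha<1$ need not be determined by their moments.

All statements concern absolute error on a logarithmic scale, with known moments. They are not numerical guarantees for small samples, and the weights \eqref{eq:weights} use $\alpha$ and $h$. We do not treat estimated moments, two-sample statistics, lognormal tails ($\alpha=0$), or tails with $\alpha\ge2$.

\appendix

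\section{Proofs of Propositions}\label{app:prop}

We use one elementary inequality repeatedly. Suppose $g=\sum g_kz^k$ is analytic on $|z|\le\rho$, and $|g|\le N$ both there and at a further point $z_0$. Then
\begin{equation}\label{eq:schwarz}
 \Big|g(z_0)-\sum_{k\le m}g_kz_0^k\Big|\le(m+2)N(|z_0|/\rho)^m.
\end{equation}
This follows from Cauchy's estimates, together with Schwarz's lemma when $|z_0|<\rho$.

Fix $Z\ge1$ with $\alpha Z^\alpha\ge1$. Let $\omega(z)=z^\alpha$ on $[0,Z]$ and $\omega(z)=Z^\alpha(1+\alpha\log(z/Z))$ for $z>Z$. For $0<m\le L$, the function $z^me^{-L\omega(z)}$ is unimodal, with maximum $(m/(\alpha eL))^{m/\alpha}$ at $(m/(\alpha L))^{1/\alpha}$.

\begin{lemma}\label{l:basic}
\textup{(i)} On the polydisc $|\ve|\le\Lambda/\ell$, $|a_1|\le\Lambda\sqrt L$, $|a_2|\le\Lambda L$, the function $\log W_j$ is analytic and $o(L)$. Consequently
\begin{equation}\label{eq:beta}
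 |\beta_{pl}(\ve)|\le e^{o(L)}(\Lambda\sqrt L)^{-p}(\Lambda L)^{-l}.
\end{equation}
\textup{(ii)} The total variation satisfies $\|\Delta\|\le e^{-\delta^\alpha L+o(L)}$. With $\gamma=(2-2^{\alpha/2})\delta^\alpha$ and $j\ge1$,
\begin{equation}\label{eq:jump}
 \int e^{L\omega(|v|/\ell)}\,|\Delta|^{\otimes j}(dv)\le e^{j\,o(L)-(j-1)\gamma L}.
\end{equation}
\textup{(iii)} If $K\asymp L$ and $K\le L$, then $E|X|^K=\ell^K(K/(\alpha eL))^{K/\alpha}e^{o(L)}$.
\end{lemma}

\begin{proof}
(i) On the polydisc, $|a_1\ve v|+|a_2\ve^2v^2|\le1+2\Lambda^4\nu^2v^2$. Take $x_1$ with $H(x_1)>0$. Since $H(x)/x^2$ has negative index, its infimum on $[x_1,\delta\ell]$ is asymptotic to $\delta^{\alpha-2}\nu^2$. For small $\delta$, the exponent in $M_G$ therefore has modulus at most $2+H(|v|)/2$ on the support of $G$. Also $P(H(|X|)>t)\le e^{-t}$, so $E[(1+|X|)^6e^{H(|X|)/2}]<\infty$. Taylor's formula gives
\[
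 \log M_G=\ve^2(a_1^2/2+a_2)+O(|\ve|^3L^{3/2}).
\]
Hence $\log W_j=O(\nu L+\nu^2j)$, and \eqref{eq:beta} is Cauchy's estimate.

(ii) We have $H(\ell z)/L\to z^\alpha$ locally uniformly on $(0,\infty)$, and $H(\ell z)\ge Lz^{\alpha/2}/2$ for $z\ge1$ and large $L$. Integration by parts gives
\[
 E[e^{L\omega(|X|/\ell)};|X|>\delta\ell]\le e^{o(L)},\qquad E[X^2;|X|>\delta\ell]\le e^{-\delta^\alpha L+o(L)}.
\]
This bounds $\|\Delta\|$ and shows that $\int\exp\{L\omega(\max(|v|/\ell,\delta))\}|\Delta|(dv)\le e^{o(L)}$. Since $\omega(\sqrt t)$ is concave, $\omega(z)+\omega(z')-\omega(\sqrt{z^2+z'^2})$ is non-decreasing in each variable. It is thus at least $\gamma$ for $z,z'\ge\delta$. Applying this $j-1$ times gives \eqref{eq:jump}.

(iii) The upper bound follows from the maximum of $z^Ke^{-L\omega(z)}$ and the last display, since $(\delta\ell)^K$ is negligible for small $\delta$. The lower bound is $(z_*\ell)^Ke^{-H(z_*\ell)}$.
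\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rep}]
Since $M_\Delta=O(\ve^3)$, we have the formal identity
\[
 M_F^{1/\ve^2}=\sum_j\binom{\ve^{-2}}{j}M_G^{1/\ve^2-j}M_\Delta^j,
\]
whose $j$th term is $O(\ve^j)$. In \eqref{eq:formal}, the factor $M_\Delta^j$ shifts $(y,\eta)$ by $(\ve\sum v_i,\ve^2|v|^2)$ and integrates against $\Delta^{\otimes j}$. Terms with $j>J$, $p\ge L$ or $l\ge L$ have order above $J$. This proves the formula for $Q_K$ and shows that the negative powers of $\ve$ integrate to zero.

Next expand $(G+\Delta)^{\otimes n}$ in the probability of \eqref{eq:event}. As $n\|\Delta\|\le e^{-cL}$, the terms $j>J$ are negligible. It suffices to show that, at $\ve=\ve_n$, the sum over $p,l$ in \eqref{eq:f} is within $O(e^{-c_0L})$ of the corresponding probability, uniformly in $j\le J$, $v$ and $x$.

Let $S',U'$ be the parts of $S,U$ coming from the $n-j$ observations with law $G$. Put $\eta'=U'-1$, $D=\kappa+\ve^2|v|^2$ and
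\[
 V=S'-\tilde x(\sqrt{D+\eta'}-\sqrt D),\qquad g_t(\eta)=\exp\{-it\tilde x(\sqrt{D+\eta}-\sqrt D)\}.
\]
The probability is the c.d.f.\ of $V$ at $\tilde x\sqrt D-\ve\sum v_i$. The sum in \eqref{eq:f} is the value at the same point of a smooth function of bounded variation with limits $0$ and $1$. The two Fourier--Stieltjes transforms are
\[
 \chi(t)=E[e^{itS'}g_t(\eta')],\qquad \chi_0(t)=e^{-t^2/2}\sum_{p,l<L}\beta_{pl}(it)^pg_t^{(l)}(0).
\]
Note that $Ee^{a_1S'+a_2\eta'}=e^{a_1^2/2}W_j$, and that $|g_t|\le e^{|t|\sqrt L/20}$ on $|\eta|\le1/2$.

Let $|t|\le\sqrt L$. Lemma \ref{l:basic}(i) with $a_1=0$ and $a_2=\pm\Lambda L$ gives $E|\eta'|^{L-1}\le\Lambda^{-L}e^{o(L)}$. By \eqref{eq:schwarz}, replacing $g_t$ by its Taylor polynomial of degree $L-1$ changes $\chi$ by at most $e^{-L}$. By \eqref{eq:beta}, so does dropping the terms $p\ge L$. Hence $|\chi-\chi_0|\le2e^{-L}$. For $|t|\le1$ we also have $|\chi-\chi_0|\le|t|e^{o(L)}$, from $E|V|\le e^{o(L)}$ and Cauchy's estimate for $\chi_0'$.

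Let $|t|>\sqrt L$. Then \eqref{eq:beta} and $(|t|/(\Lambda\sqrt L))^p\le e^{t^2/\Lambda^2}$ give $|\chi_0(t)|\le e^{-t^2/3}$. To bound $\chi$, observe that $G$ dominates a fixed non-zero absolutely continuous measure. So the law of $(X_1+X_2,X_1^2+X_2^2)$ under $G^{\otimes2}$ dominates a fixed non-zero bounded subdensity on $\mathbb R^2$. The convolution square of that subdensity is continuous. For a block of four observations, $(\sum X_i,\sum X_i^2)$ is therefore, with a fixed probability $p_1>0$, uniform on a fixed square. On such a block its two coordinates are independent. Condition on everything except the first coordinates of these blocks. Since $|g_t(\eta')|=1$,
\[
 |\chi(t)|\le\Big(1-p_1+p_1\Big|\frac{\sin(ct\ve)}{ct\ve}\Big|\Big)^{\lfloor(n-j)/4\rfloor}\le e^{-c'\min(t^2,n)}\le e^{-c'L},
\]
where $c'$ depends only on $F$.

Esseen's inequality \cite[Ch.~V]{petrov} bounds the uniform distance by
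\[
 C\int_{-T}^T\frac{|\chi-\chi_0|}{|t|}\,dt+\frac CT\int_{\mathbb R}|\chi_0|\,dt.
\]
Take $T=e^L$ and split the first integral at $|t|=e^{-L}$ and $|t|=\sqrt L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bound}]
We use a different circle for each $(p,l)$. Put
\[
 r=\frac{p+l}{20L}+\nu+L^{-1/2},\qquad \rho=\frac{\sqrt{1-3r}}{\bar v},
\]
and let $|\ve|\le\rho$, $|\eta|\le r$, $|y|^2\le r(p+1)$. The argument of $\Phi$ in \eqref{eq:f} has the form $x\zeta-z$, where
\[
 \zeta^2=\frac{\kappa+\ve^2|v|^2+\eta}{1+\ve^2x^2},\qquad |z|^2\le2j\kappa+2|y|^2.
\]
Since $\ve^2x^2=O(\nu^2)$, we have $\re\zeta^2\ge r$ and $|\zeta|\le C$. For complex $w$, horizontal integration gives $|\Phi(w)|\le1+|e^{-w^2/2}|$. Also $-\re(x\zeta-z)^2\le C|z|^2/r$ for real $x$. Cauchy's estimates in $y$ and $\eta$ yield
\begin{equation}\label{eq:deriv}
 |\partial_y^p\partial_\eta^l\Phi|\le e^{(j+1)o(L)}(C\sqrt L)^p(CL)^l
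\end{equation}
at $y=\eta=0$, with $C$ independent of $\Lambda$ and $\delta$.

The same bound holds at $\ve=\ve_n$ for every $v$. There the imaginary part of the argument is at most $|x|r+|y|$ in modulus, and its square is $O(Lr+p+1)$. Two derivatives in $x$ amount to at most two more in $y$ and a factor $O(\bar v^2)$.

We have $|\ve^{2j}\binom{\ve^{-2}}j|\le2^j$. Apply Cauchy's estimate and \eqref{eq:schwarz}, with $m=K+2j\le L$, to the $(p,l)$ term of $\ve^{2j}f_{j,v}$. Here $\rho^{-m}\le\bar v^me^{3rL}$. By \eqref{eq:beta} and \eqref{eq:deriv}, this term contributes at most $(C/\Lambda)^{p+l}$ times the right side of \eqref{eq:bound}. Summing over $p,l$ proves \eqref{eq:bound}.

Now let $K\asymp L$ and $m=K+2j+2\le L$. By \eqref{eq:jump} and Lemma \ref{l:basic}(iii), for $j\ge1$,
\[
 \int\Big(\frac{|v|}{\sqrt\kappa}\Big)^md|\Delta|^{\otimes j}
 \le\Big(\frac\ell{\sqrt\kappa}\Big)^m\Big(\frac m{\alpha eL}\Big)^{m/\alpha}e^{j\,o(L)-(j-1)\gamma L}
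 \le\mu_K\,e^{j\,o(L)-(j-1)\gamma L}.
\]
For $j=1$ and $v\notin\mathcal V$ we gain a factor $e^{-cL}$, because $|v|/\ell$ is separated from the maximizer of $z^me^{-L\omega(z)}$. Finally, $(\ell/\Lambda)^K\le\mu_Ke^{-L}$ for large $\Lambda$. This handles $j=0$ and the other entry in the definition of $\bar v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:one}]
Let $v\in\mathcal V$ and $m=K+2$. We may assume $\delta<z_*/2$, so that $\Delta=F$ on $\mathcal V$. Consider the even function
\[
 g(\ve)=\ve^2\partial_xf_{1,v}(\ve;0)=\sum_{p,l<L}\beta_{pl}(\ve)\,\phi^{(p)}(\ve v)\,\partial_D^l\sqrt D\,\Big|_{D=\kappa+\ve^2v^2}.
\]
We need $[\ve^m]g$, $\ell^{-2}[\ve^{m+2}]g$ and $\ve_n^{-m}R_mg$. Denote these functionals, applied to the even part of their argument, by $\mathcal I_\psi$, where respectively
\[
 \psi(\ve)=1,\qquad(\ell\ve)^{-2},\qquad\ve_n^2/(\ve^2-\ve_n^2).
\]
If $k$ is analytic on $|\ve|\le\Lambda/\ell$, then $\mathcal I_\psi k=(2\pi i)^{-1}\oint k\psi\,\ve^{-m-1}d\ve$, along a contour enclosing $0$ and $\pm\ve_n$. Call a quantity negligible if it is $O(e^{-cL})(|v|/\sqrt\kappa)^m$.

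\emph{An integral representation.} For $\re D>0$,
\begin{equation}\label{eq:sqrt}
 \sqrt D=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sD})s^{-3/2}ds.
\end{equation}
Thus $\sqrt D$ is a fixed entire function of exponential type minus $(2\sqrt\pi)^{-1}\int_1^\infty e^{-sD}s^{-3/2}ds$. By \eqref{eq:beta}, the entire part contributes to $g$ a function that is analytic and bounded by $e^{o(L)}$ on $|\ve|\le\Lambda/\ell$. Its $\mathcal I_\psi$ is negligible for large $\Lambda$. By Fourier inversion of $\phi$, the rest of $g$ equals, near $0$ and at $\pm\ve_n$,
\[
 -\frac1{4\pi^{3/2}}\int_{\mathbb R}\int_1^\infty e^{-t^2/2-s\kappa}s^{-3/2}k_{t,s}(\ve)\,ds\,dt,\qquad
 k_{t,s}=e^{it\ve v-s\ve^2v^2}\sum_{p,l<L}\beta_{pl}(\ve)(it)^p(-s)^l.
\]
So $\mathcal I_\psi$ may be applied under the integrals.

\emph{Localization.} Write $t=\sqrt m\,t'$, $s=ms'/(2\kappa)$ and $s''=\max(s',e^{-3})$. Use Cauchy's estimate and \eqref{eq:schwarz} with radius $\rho=\sqrt{\kappa/s''}/|v|\le\Lambda/(2\ell)$. They bound $e^{-t^2/2-s\kappa}|\mathcal I_\psi k_{t,s}|$ by $(|v|/\sqrt\kappa)^m$ times
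\[
 (1+s')\exp\Big\{o(L)-\frac{t^2}2+C|t|+\frac m2(1+\log s''-s')\Big\}
 \max\Big(1,\frac{|t|}{\Lambda\sqrt L}\Big)^L\max\Big(1,\frac s{\Lambda L}\Big)^L.
\]
Hence, for any small fixed $\zeta>0$, everything outside $|t'|\le\zeta$, $|s'-1|\le\zeta$ is negligible.

Inside this region, integrate around the rectangle $|\im\ve|\le\rho$, $|\re\ve|\le\Lambda/(2\ell)$. On its boundary $\psi$ is bounded, $|\ve|\ge\rho$, and
\[
 |e^{-s\ve^2v^2}|\le\exp\{(m/2)(1-(\re\ve/\rho)^2)\}.
\]
Only the arcs $|\re\ve|\le\zeta\rho$ matter. There the sum over $p,l$ may be replaced by $W_1(\ve;it,-s)$, with error $2^{-L}e^{o(L)}$ by \eqref{eq:beta}. The two arcs contribute equally, by the symmetry $(t,\ve)\mapsto(-t,-\ve)$. On the upper arc put $\ve=i\rho(1-i\xi)$. Up to a negligible error,
\begin{equation}\label{eq:triple}
 \mathcal I_\psi g=(-1)^{K/2}C_\kappa\Big(\frac{|v|}{\sqrt\kappa}\Big)^m
 \iiint_{|t'|,|s'-1|,|\xi|\le\zeta}e^{m\Theta}\,\frac{\psi(\ve)}{s'^{3/2}(1-i\xi)}\,dt'\,ds'\,d\xi.
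\end{equation}
Here $C_\kappa\asymp1$ is positive, $\Theta=\Theta_0+(it\ve v+\log W_1)/m$, and
\[
 \Theta_0=-\frac{t'^2}2+\frac{\log s'-s'}2+\frac{(1-i\xi)^2}2-\log(1-i\xi).
\]

\emph{The sign.} At $z_0=(0,1,0)$, the function $\Theta_0$ has value zero, gradient zero and Hessian $-\operatorname{diag}(1,1/2,2)$. By Lemma \ref{l:basic}(i), $\Theta-\Theta_0\to0$ uniformly on a complex neighborhood of the cube. Thus $\Theta$ has a unique critical point $z_m$ near $z_0$, and $z_m\to z_0$.

The perturbation is a function with real coefficients of $\ve^2$, $it\ve$ and $s$. Therefore
\[
 \Theta(\bar t',\bar s',-\bar\xi)=\overline{\Theta(t',s',\xi)}.
\]
By uniqueness, this involution fixes $z_m$. So $\Theta(z_m)$ is real, and it tends to zero.

Translate the cube by $z_m-z_0$, one variable at a time. The connecting pieces contribute $O(e^{-cm})$. For small $\zeta$ we have $\re\Theta(z_m+y)\le\Theta(z_m)-c|y|^2$ on the translated cube. Rescaling $y$ by $\sqrt m$ and using dominated convergence in \eqref{eq:triple}, we obtain
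\[
 \mathcal I_\psi g=(-1)^{K/2}\,\Omega(v)\Big(\frac{|v|}{\sqrt\kappa}\Big)^m\big\{\psi(i\sqrt\kappa/|v|)+o(1)\big\}
\]
uniformly on $\mathcal V$. The factor $\Omega(v)=e^{o(L)}$ is positive and does not depend on $\psi$.

The three values of $\psi$ are $1$, $-v^2/(\kappa\ell^2)$ and $-v^2/(b^2+v^2)$. On $\mathcal V$ each has constant sign and is bounded away from zero and infinity. Moreover,
\[
 \int_{\mathcal V}\Omega(v)(|v|/\sqrt\kappa)^m\,F(dv)=\mu_Ke^{o(L)},
\]
by Lemma \ref{l:basic}(iii) and $P(z_*\le|X|/\ell\le2z_*)=e^{-z_*^\alpha L+o(L)}$. By Proposition \ref{p:bound}, all other contributions to the three functionals are $O(\mu_Ke^{-cL})$. The three assertions follow.
\end{proof}

\section{Proofs of Theorems}\label{app:thm}

Let $q$ be $\phi(\sqrt\kappa x)$ times a polynomial of degree at most $3K$. Bernstein's inequality and Chebyshev's bound on the growth of a polynomial outside an interval give
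\begin{gather}
 |q'(0)|\le CK\sup_{|x|\le x_0}|q(x)|,\label{eq:bern}\\
 |q(x)|\le e^{-x^2/4}\sup_{|y|\le\sqrt K}|q(y)|\qquad(|x|\ge C\sqrt K).\label{eq:cheb}
\end{gather}
For \eqref{eq:cheb}, the ratio of $|q(x)|$ to the supremum is at most $e^{\kappa K/2}(2|x|/\sqrt K)^{3K}e^{-x^2/2}$.

\begin{proof}[Proof of Theorem \ref{t:terms}]
Take $L$ to be a large fixed multiple of $k$. The upper bound follows from Propositions \ref{p:rep} and \ref{p:bound} and \eqref{eq:cheb}. The lower bound follows from Proposition \ref{p:one} and \eqref{eq:bern}. Since $\mu_k^{1/k}\asymp\ell(k)\to\infty$, the terms are unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trunc}]
(a) Take $L=\lceil C_1h\rceil$ with $C_1$ large. Since $(\ell/b)^\alpha\sim L/h$, Lemma \ref{l:basic}(iii) gives
\[
 N:=\ve_n^K\mu_K=\exp\{-hI(K/h)+o(h)\}.
\]
As $I\le1$, the error $e^{-c_0L}$ in Proposition \ref{p:rep} is exponentially smaller than $N$. By Proposition \ref{p:bound}, $\mathcal R_K$ and $\mathcal R_K''$ are bounded by $Ne^{o(h)}$ on $|x|\le\sqrt L/10$.

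On that interval $|\tilde F_{n,K}-Q_0|\le2+Ne^{o(h)}$. If $C_1$ is large, \eqref{eq:cheb} gives $|\tilde F_{n,K}(x)-1_{\{x>0\}}|\le e^{-2h}$ for $|x|\ge\sqrt L/10$. Monotonicity of $F_n$ now extends the upper bound to $\mathbb R$.

For the lower bound, Proposition \ref{p:one} gives $|\mathcal R_K'(0)|=Ne^{o(h)}$. This also covers odd $K$, since then $\mathcal R_K'(0)=\mathcal R_{K-1}'(0)$. Now apply, with $r=2$, the interpolation inequality
\begin{equation}\label{eq:interp}
 |g'(0)|\le C_r\big(\|g\|+\|g\|^{1-1/r}\|g^{(r)}\|^{1/r}\big),
\end{equation}
in which the norms are suprema over a fixed interval around zero.

(b) Put $t_k=\ve_n^kQ_k'(0)$. By Proposition \ref{p:one}, for even $k\ge K_0$ these numbers alternate in sign and $|t_{k+2}/t_k|\asymp\ell(k)^2/b^2$. Choose even $K_1\sim\eta h$ and $K_2\sim h/\eta$, with $\eta>0$ small. The ratio is then at most $1/2$ for $K_0\le k\le K_1$ and at least $2$ for $k\ge K_2$. By (a), $|t_{K_i}|=\mathcal E_{n,K_i}e^{o(h)}$.

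If $K_0\le K\le K_1/2$, then \eqref{eq:bern} applied to $\tilde F_{n,K_1}-\tilde F_{n,K}$ gives
\[
 \mathcal E_{n,K}+\mathcal E_{n,K_1}\ge\frac c{K_1}\Big|\sum_{K<k\le K_1}t_k\Big|\ge\frac{c'}{K_1}2^{K_1/4}|t_{K_1}|.
\]
So $\mathcal E_{n,K}>\mathcal E_{n,K_1}$. If $K\ge2K_2$, the last non-zero term dominates instead. Then $\mathcal E_{n,K}+\mathcal E_{n,K_2}\ge cK^{-1}2^{K/4}|t_{K_2}|$, and $\mathcal E_{n,K}>\mathcal E_{n,K_2}$. The minimum is therefore attained in the range covered by (a). There $I$ has the unique maximum $I(\alpha)=1$.

Finally, let $\kappa$ be constant. Theorem \ref{t:terms} gives $\sup|Q_k|\le(C\ell(k))^k$ for large $k$, and $C\ell(K_1)\ve_n\le1/2$ for small $\eta$. For fixed $K$, the terms of orders $K<k\le K_1$ thus sum to $O(\ve_n^{K+1})$. By (a), $F_n-\tilde F_{n,K}=O(\ve_n^{K+1})$. Uniqueness of asymptotic expansions identifies \eqref{eq:formal} with the classical terms. Infinitely many $Q_k$ are non-zero, so each fixed $K$ has error at least a constant times a power of $n$. Such a $K$ is not optimal for large $n$, and we may take $K_0=0$.
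\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sum}]
\emph{The weights.} Let $a=\tan(\pi\alpha'/2)/\pi$ and
\[
 V_M(w)=\int_0^M\log\big|1+w(a/t)^{2/\alpha'}\big|\,dt.
\]
For $p>1$, the integrals of $\log(1+t^{-p})$ and $\log|1-t^{-p}|$ over $(0,\infty)$ are $\pi/\sin(\pi/p)$ and $\pi\cot(\pi/p)$. Hence, as $M\to\infty$, $V_M(1)\to\sec(\pi\alpha'/2)$ and $V_M(-u^2)\to u^{\alpha'}$ locally uniformly in $u\ge0$. Also $V_M(-u^2)\le\sec(\pi\alpha'/2)u^{\alpha'}$ for all $M$ and $u$. Since $\alpha'<\alpha$,
\[
 V_M(1)-\sup_{u\ge0}\{V_M(-u^2)-u^\alpha\}\longrightarrow\sec(\pi\alpha'/2)-\sup_{u\ge0}(u^{\alpha'}-u^\alpha).
\]
As $\alpha'\uparrow\min(\alpha,1)$, the right side tends to $\sec(\pi\alpha/2)$ if $\alpha<1$ and to infinity otherwise. Fix $\alpha'$ and $M$ so that the left side exceeds some $\Gamma'>\Gamma$.

The measures $h^{-1}\sum\delta_{u_i^2}$ converge weakly on a compact interval, and $V_M$ is continuous. Truncating the logarithm from below shows that $h^{-1}\log|\Pi(w)|\le V_M(w)-V_M(1)+o(1)$ uniformly on compact sets. So, given $U_0$, there is $\zeta\in(0,1/2)$ such that, for large $h$ and $0\le u\le U_0$,
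\begin{equation}\label{eq:Pi}
 |\Pi(w)|\le e^{h(u^\alpha-\Gamma')}\qquad\text{if }\operatorname{dist}(w,[-u^2,0])\le\zeta.
\end{equation}

\emph{The averaged remainder.} Take $L\asymp h$ with $J\ge2Mh$ and $c_0L\ge\Gamma'h$. By Proposition \ref{p:rep} it suffices to bound $\sum\pi_k\mathcal R_{2k}$. By \eqref{eq:bound} and \eqref{eq:jump}, the configurations with $|v|>Z\ell$ contribute at most $(CZ)^Le^{-LZ^\alpha+o(L)}$, with $C$ independent of $Z$. Fix $Z$ so that this is below $e^{-\Gamma'h}$. For the other configurations $u=|v|/b$ is bounded by some $U_0$. Choose $\zeta$ as in \eqref{eq:Pi}, and only then $\Lambda$ and $\delta$.

Let $\mathcal D$ consist of $0$ and all $\ve$ for which $w=\ve_n^2/\ve^2$ has distance at least $\zeta$ from $[-u^2,0]$. This set contains $\ve_n$ and lies in $|\ve|\le\Lambda/\ell$. On $\mathcal D$, the quantity $\kappa+\ve^2|v|^2=\kappa(1+u^2/w)$ stays in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Since $x$ is bounded, Cauchy's estimates with a fixed radius in $\eta$ and radius $\sqrt{p+1}$ in $y$ give
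\[
 |\partial_y^p\partial_\eta^l\Phi|\le C^{j+1}(C\sqrt L)^p(CL)^l,
\]
with $C$ independent of $\Lambda$. On $\partial\mathcal D$ both $|\ve|$ and $|\ve-\ve_n|$ are of order $\ve_n$, and so is the length of $\partial\mathcal D$. By \eqref{eq:beta}, $|f_{j,v}|\le e^{(j+1)o(L)}$ there. The residue theorem gives
\[
 \sum_k\pi_kR_{2k}f_{j,v}=\frac1{2\pi i}\oint_{\partial\mathcal D}f_{j,v}(\ve)\,\Pi\Big(\frac{\ve_n^2}{\ve^2}\Big)\frac{\ve_n\,d\ve}{\ve(\ve-\ve_n)}.
\]
By \eqref{eq:Pi}, its modulus is at most $\exp\{(j+1)o(L)+hu^\alpha-\Gamma'h\}$. Here $hu^\alpha=L\omega(|v|/\ell)+o(L)$. Integrating by \eqref{eq:jump} and summing over $j$ gives $e^{-\Gamma'h+o(h)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Let $f_0(x)=c_*e^{-|x/a|^\alpha}$ be a density of variance one, and let $\lambda=a^{-\alpha}\sec(\pi\alpha/2)$. Let $Y>0$ be the stable variable with $Ee^{-yY}=e^{-\lambda y^\alpha}$. Put
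\[
 f_1(x)=c_*E\cos(xY)=f_0(x)\cos\big(\tan(\pi\alpha/2)|x/a|^\alpha\big),\qquad f_\pm=f_0\pm f_1.
\]
Each integral $\int_0^\infty x^{2k}\exp(-\lambda e^{-i\pi\alpha/2}x^\alpha)\,dx$ is purely imaginary, so all moments of $f_1$ vanish. Thus $f_\pm$ are densities with the same moments. Both have $H(x)\sim(x/a)^\alpha$, so $\lambda b^\alpha\sim h\sec(\pi\alpha/2)$.

Let $p_\pm(y,q)$ be the density of $(\sum X_i,\sum X_i^2)$. The functions $x^kf_\pm$ are integrable and of bounded variation. Van der Corput's lemma and integration by parts bound $\int e^{itx+i\tau x^2}x^kf_\pm\,dx$ by $C_k|\tau|^{-1/2}$ and by $C_k(1+|\tau|)/|t|$. It is therefore $O((1+|t|+|\tau|)^{-1/3})$. By Fourier inversion, for each $r$ and all large $n$,
\[
 (1+q)^r|\partial_y^ip_\pm(y,q)|\le n^{C_r}\qquad(i\le r).
\]
Let $d=n(\kappa-1)$, and let $g$ be the difference of the two c.d.f.s of $\sum X_i/(d+\sum X_i^2)^{1/2}$. Every fixed derivative of $g$ is then bounded by a power of $n$. By \eqref{eq:event} and \eqref{eq:interp} with arbitrary $r$, it suffices to prove $|g'(0)|\ge\exp\{-(1+o(1))\lambda b^\alpha\}$.

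Put $m_i(t,s)=\int e^{itx-sx^2}f_i(x)\,dx$. Both $m_0$ and $m_1$ are non-negative, because $f_0$ and $f_1$ are positive definite. Hence
\[
 T(s):=\int e^{-s(d+q)}(p_+-p_-)(0,q)\,dq=\frac{e^{-sd}}{2\pi}\int\big\{(m_0+m_1)^n-(m_0-m_1)^n\big\}\,dt\ge0.
\]
By \eqref{eq:sqrt},
\[
 2\sqrt\pi\,g'(0)=\int_0^\infty\{T(0)-T(s)\}s^{-3/2}ds,\qquad |T(0)-T(s)|\le n^Cs.
\]

At $s=0$, the integrand in the Fourier formula for $T$ is at most $2nm_1e^{-cn\min(t^2,1)}$, and $m_1(t,0)$ is proportional to the density of $Y$ at $|t|$. Split at $t_0=n^{-(1-\alpha)/(2-\alpha)}$ and use $P(Y\le t_0)\le\inf_{y>0}e^{yt_0-\lambda y^\alpha}$. This gives $T(0)\le\exp(-cn^{\alpha/(2-\alpha)})$, which is eventually below $e^{-Ch}$ for every $C$.

Fix $\eta>0$. For $|t|\le s\le s_1$, with $s_1=s_1(\eta)$ small,
\[
 m_0\ge1-s-t^2/2\ge e^{-(1+\eta)s},\qquad m_1\ge c_*\sqrt{\pi/s}\;Ee^{-(Y^2+t^2)/(4s)}.
\]
The integrand in the Fourier formula is at least $2nm_0^{n-1}m_1$. With $b_1^2=(1+\eta)b^2$ we get $T(s)\ge cs\,e^{-sb_1^2}Ee^{-Y^2/(4s)}$ for $s\le s_1$. Moreover,
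\[
 \int_0^\infty s^{-1/2}e^{-sb_1^2}\,Ee^{-Y^2/(4s)}\,ds=\frac{\sqrt\pi}{b_1}Ee^{-b_1Y}=\frac{\sqrt\pi}{b_1}e^{-\lambda b_1^\alpha}.
\]
Split the integral for $g'(0)$ at $s_2=e^{-C_2h}$, with $C_2$ large. Then
\[
 -g'(0)\ge cb_1^{-1}e^{-\lambda b_1^\alpha}-O\big(n^C\sqrt{s_2}+T(0)/\sqrt{s_2}+e^{-cn}\big),
\]
and the first term dominates. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
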